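\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\vt}{\vartheta}
\newcommand{\TV}{d_{TV}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\pv}{p.v.}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title[An AR(1) model driven by an unknown long memory noise]{Optimal inference for an AR(1) model with non-zero mean driven by an unknown long memory Gaussian noise}
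\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a first order autoregression with intercept when the covariance of the Gaussian noise is unknown. The covariance is only assumed to be completely monotone at positive lags, as it is for long memory fractional Gaussian noise and fractional ARIMA$(0,d,0)$ noise. From Hankel matrices of sample autocovariances we construct a confidence interval for the coefficient $\theta\in(0,1)$ whose coverage tends to one uniformly over this class. It gives strongly consistent estimators whenever the mixing measure of the noise has full support. If that measure has a positive locally H\"older density, the length of the interval is asymptotic to $2\pi^2\sqrt\theta(1-\theta)/\log n$, whatever the noise. We prove that this length is optimal, including the constant, at every such noise, even when the Hurst index is known. If the density is analytic, as in the two examples, a second moment estimator converges at a polynomial rate.
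\end{abstract}
\maketitle

\section{Introduction}
Let $\xi=(\xi_t,t\in\mathbb Z)$ be a centered stationary Gaussian sequence with covariance function $R$. We observe $X_1,\dots,X_n$ from the model
\begin{equation}\label{AR}
X_t=\alpha+\theta X_{t-1}+\xi_t,\qquad X_0=0,\qquad \alpha\in\R,\quad 0<\theta<1 .
\end{equation}
The noise has long memory if, for some $C>0$ and $H\in(\frac12,1)$,
\begin{equation}\label{LM}
R(k)\sim Ck^{2H-2},\qquad k\to\infty .
\end{equation}
Least squares is then inconsistent in general, and the methods that replace it use precise information on $R$. For known $R$, maximum likelihood was analyzed in \cite{BCK}, and a second moment estimator was proposed in \cite{CTL}. Lu \cite{Lu} added the intercept and obtained joint asymptotic normality of moment estimators for $H<\frac34$. Although the hypothesis in \cite{Lu} is only \eqref{LM}, the estimator inverts $\theta\mapsto\sum_{i,j\ge0}\theta^{i+j}R(i-j)$, so it requires every value of $R$. Likelihood methods also cover finite dimensional families of covariances \cite{Dahlhaus,TYZ}. The closest work on a nonparametric noise is \cite{VVI}, where $\theta$ is estimated, apart from degenerate cases, once one or two values of $R$ are supplied.

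This paper asks whether $\theta$ can be separated from the memory of the noise when neither a value of $R$ nor a parametric form is given, and how accurately. Put
\begin{equation}\label{XY}
\mu=\frac{\alpha}{1-\theta},\quad Y_t=\sum_{j\ge0}\theta^j\xi_{t-j},\quad \zeta=-\mu-Y_0,\qquad\text{so that}\quad X_t=\mu+Y_t+\theta^t\zeta .
\end{equation}
Condition \eqref{LM} is not enough, since $Y_t-\vt Y_{t-1}$ satisfies it, with the same $H$, for every $\vt\in(0,1)$. We use instead a shape property of the standard long memory noises.

\begin{hyp}\label{h1}
$R(0)>0$, and there is a finite nonnegative measure $m$ on $[0,1)$, called the mixing measure, such that
$$R(k)=\int a^{k-1}\,m(\dif a),\qquad k\ge1 .$$
\end{hyp}
By Hausdorff's theorem, this says that $(R(k))_{k\ge1}$ is completely monotone and tends to zero. It covers Granger's construction of long memory by aggregation \cite{Granger}, and it is a form of the reflection positivity used in prediction theory \cite{Inoue}. Both $m$ and $R(0)$ are unknown. For the exact asymptotics we need a condition on the true noise, which the procedure itself does not use.

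\begin{hyp}\label{h2}
On $(0,1)$, the measure $m$ has a strictly positive and locally H\"older continuous density $p$.
\end{hyp}

Write $\Delta X_t=X_t-X_{t-1}$. For a trial value $\vt\in[0,1]$, set
$$D_t(\vt)=\Delta X_t-\vt\Delta X_{t-1},\qquad \hat\gamma_\vt(k)=\frac1n\sum_{t=2}^{n-k}D_t(\vt)D_{t+k}(\vt).$$
With $N=\lceil\log^2n\rceil$ and $\varepsilon_n=Nn^{-1/2}\log n$, define
\begin{equation}\label{Sn}
S_n=\Big\{\vt\in[0,1]:\ \lambda_{\max}\big[(\hat\gamma_\vt(i+j))_{1\le i,j\le N}\big]\le\varepsilon_n\hat\gamma_\vt(0)\Big\}.
\end{equation}
Let $I_n=[\theta_n^-,\theta_n^+]$ be the convex hull of $S_n$, with $I_n=[0,1]$ if $S_n$ is empty. The moment estimators are
$$\hat\theta_n=\tfrac12(\theta_n^-+\theta_n^+),\qquad \hat\alpha_n=(1-\hat\theta_n)\bar X,\qquad\text{where }\bar X=\frac1n\sum_{t=1}^nX_t .$$

\begin{thm}\label{T1}
Assume Hypothesis~\ref{h1}.
\begin{enumerate}
\item There are absolute constants $C,c>0$ such that $P(\theta\notin S_n)\le Ce^{-c\log^2n}$.
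\item If $\theta$ is an interior point of $\supp m$, then $\theta_n^\pm\to\theta$, $\hat\theta_n\to\theta$ and $\hat\alpha_n\to\alpha$ almost surely.
\item If $\theta\notin\supp m$, there is a second model satisfying Hypothesis~\ref{h1} such that no estimator of the coefficient is consistent under both models.
\end{enumerate}
\end{thm}

Thus a noise identifies every $\theta\in(0,1)$ exactly when its mixing measure has full support. The next two theorems are the main result. They show that the best possible accuracy is governed by
$$\ell=\ell(\theta)=2\pi^2\sqrt\theta\,(1-\theta),$$
which does not depend on the noise.

\begin{thm}\label{T2}
Assume Hypotheses~\ref{h1} and~\ref{h2}, and let $\varphi\in(0,1)$ be given by \eqref{phi}. Then, in probability,
$$(\log n)\,(\theta_n^--\theta,\ \theta_n^+-\theta)\longrightarrow\ell\,(\varphi-1,\ \varphi),\qquad\text{and hence}\qquad(\log n)\,|I_n|\longrightarrow\ell .$$
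If \eqref{LM} also holds, then $(\log n)(\hat\theta_n-\theta,\hat\alpha_n-\alpha)\to\ell(\varphi-\frac12)(1,-\mu)$ in probability.
\end{thm}

\begin{thm}\label{T3}
Fix a model satisfying Hypotheses~\ref{h1} and~\ref{h2}, and let $P_n$ be the law of $(X_1,\dots,X_n)$. Let $0<\ell'<\ell$.
\begin{enumerate}
\item There are two sequences of models satisfying Hypothesis~\ref{h1}, with coefficients $\vt_n^\pm$, intercepts $\mu(1-\vt_n^\pm)$ and laws $P_n^\pm$, such that
$$\TV(P_n,P_n^\pm)\to0,\qquad(\log n)(\vt_n^--\theta,\ \vt_n^+-\theta)\to\ell\,(\varphi-1,\ \varphi).$$
Their mixing measures have full support. If $\xi$ satisfies \eqref{LM}, so do their noises, with the same $H$.
\item Let $I_n'$ be any confidence intervals whose coverage is at least $1-\eta-o(1)$, uniformly over the models satisfying Hypothesis~\ref{h1}. Then
$$\liminf_{n\to\infty}P_n\big(|I_n'|\ge\ell'/\log n\big)\ge1-2\eta .$$
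\item For any estimators $T_n$,
$$\liminf_{n\to\infty}\ \max_\pm P_n^\pm\Big(|T_n-\vt_n^\pm|\ge\frac{\ell'}{2\log n}\Big)\ge\frac12 .$$
Conversely, the error of $\hat\theta_n$ is at most $(\ell+o_P(1))/(2\log n)$ along every sequence of models satisfying Hypothesis~\ref{h1} whose laws are at total variation distance $o(1)$ from $P_n$.
\end{enumerate}
\end{thm}

When $\mu\ne0$, part (1) gives the same lower bounds for $\alpha$, multiplied by $|\mu|$. With a known covariance, the estimators of \cite{Lu} have rates $n^{-1/2}$ and $n^{H-1}$. With an unknown one, both rates become $1/\log n$.

A point estimator can still be much faster at a fixed smooth noise. Let $l=\lfloor(\log n)/8\rfloor$ and define
\begin{equation}\label{tilde}
G_n(a)=\big(1+i(a-\hat\theta_n)-(a-\hat\theta_n)^2\big)^l=\sum_jg_ja^j,\qquad
\tilde\theta_n=\re\frac{\sum_jg_j\hat\gamma_0(j+3)}{\sum_jg_j\hat\gamma_0(j+2)},
\end{equation}
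with $\tilde\theta_n=\hat\theta_n$ if the denominator vanishes.

\begin{thm}\label{T4}
Assume Hypothesis~\ref{h1}, and suppose that $m$ has a positive real analytic density near $\theta$. Then there is $\beta>0$, depending on the model, such that $\tilde\theta_n-\theta=O(n^{-\beta})$ almost surely.
\end{thm}

Both examples of \cite{Lu} satisfy Hypotheses~\ref{h1} and~\ref{h2} with an analytic density.

\begin{example}
For fractional Gaussian noise with $H>\frac12$ and $k\ge1$, we have $R(k)=H(2H-1)\int_0^1\int_0^1(k+u-v)^{2H-2}\dif u\,\dif v$. Writing the power as a Laplace transform gives
$$p(a)=\frac{H(2H-1)}{\Gamma(2-2H)}\,\frac{(1-a)^2}{a\,(\log(1/a))^{1+2H}} .$$
\end{example}

\begin{example}
For fractional ARIMA$(0,d,0)$ noise with $0<d<\frac12$ and innovation variance $\sigma^2$, the Beta integral gives
$$p(a)=\frac{\sigma^2\sin\pi d}{\pi}\,a^d(1-a)^{-2d},$$
and \eqref{phi} gives $\varphi=d$. Finite sums of independent noises of these two kinds are covered too, with or without an added white noise.
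\end{example}

\begin{remark}
The theorems are asymptotic, and neither the threshold $\varepsilon_n$ nor the exponent $\beta$ has been optimized. The optimal constant is large. At the values $\theta=0.6$ and $n=3000$ used in \cite{Lu}, the leading term $\ell/\log n$ is about $0.76$. The asymptotic $95\%$ likelihood interval for a known noise has length about $0.06$.
\end{remark}

Several ingredients have precedents. Moment representations of autocovariances are used as a shape constraint in \cite{BS}, and mixing densities of aggregated processes are estimated in \cite{LOPV}. Recovery of Stieltjes functions from noisy values is studied in \cite{Grabovsky}. Hankel positivity and Nevanlinna functions are classical tools for moment problems \cite{KN}. The function in Lemma~\ref{local} is modelled on the Krein, or maximum entropy, extension of a positive definite kernel \cite{DG}. Bounding the length of a confidence interval by indistinguishable models is standard \cite{Low}. We know of no earlier result that identifies an autoregressive coefficient from complete monotonicity of the noise.

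Below, $C$ and $c$ denote positive constants which do not depend on $n$ and may change between occurrences. The open upper half-plane is $\CC_+$, and $\|q\|$ is the Euclidean norm of the coefficients of a polynomial $q$.

\section{Preliminary}
Let $\mathcal F$ be the class of functions $F$ that are analytic on $\CC\setminus(-\infty,0]$, real on $(0,\infty)$, and satisfy $\im F\le0$ on $\CC_+$. We first recall Nevanlinna's representation; see the appendix of \cite{KN}.

\begin{thm}\label{Nev}
For $F\in\mathcal F$ there are $b_0\in\R$, $b_1\ge0$ and a finite nonnegative measure $\sigma$ such that
$$F(x)=b_0-b_1x+\int_{(-\infty,0]}\frac{1+sx}{x-s}\,\sigma(\dif s).$$
\end{thm}

The next statement is the Hanson--Wright inequality \cite{RV} for a quadratic form with operator norm at most $B$ and Hilbert--Schmidt norm at most $B\sqrt n$.

\begin{thm}\label{HW}
Let $U$ be a centered stationary Gaussian sequence whose covariance $\gamma$ satisfies $\sum_{k\in\mathbb Z}|\gamma(k)|\le B$. For any lag $k$, any set $T$ of at most $n$ integers and $0<u\le1$,
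$$P\Big(\Big|\frac1n\sum_{t\in T}\big(U_tU_{t+k}-\gamma(k)\big)\Big|>Bu\Big)\le2e^{-cnu^2},$$
where $c$ is an absolute constant.
\end{thm}

We also use the following consequence of Pinsker's inequality, valid in every dimension with an absolute constant:
\begin{equation}\label{gauss}
\TV\big(\mathcal N(0,I),\mathcal N(v,\Sigma)\big)\le C\big(|v|+\|\Sigma-I\|_{HS}\big).
\end{equation}

Spectral densities will be written in the variable $x=2-2\cos\lambda\in[0,4]$. A noise has \emph{symbol} $F$ if its spectral density is $F(2-2\cos\lambda)/(2\pi)$. For $0<a\le1$ put $x_a=-(1-a)^2/a$. This increases from $-\infty$ to $0$, and $|1-ae^{i\lambda}|^2=a(x-x_a)$. Set
$$k_a(x)=\frac{4-x}{(1-a)^2+ax}\quad(0\le a\le1),\qquad\text{so that}\qquad k_a(x)=-\frac1a+\frac{(1+a)^2}{a^2(x-x_a)}\quad(a>0).$$
Each $k_a$ belongs to $\mathcal F$.

\begin{lem}\label{symbol}
A nonzero noise satisfies Hypothesis~\ref{h1} if and only if it has a symbol $F\in\mathcal F$. In that case $F(4)\ge0$ and
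\begin{equation}\label{F}
F(x)=F(4)+\int\frac{1-a}{1+a}\,k_a(x)\,m(\dif a).
\end{equation}
\end{lem}
\begin{proof}
The function $\lambda\mapsto k_a(2-2\cos\lambda)$ is nonnegative. For $a<1$ its mean is $2/(1-a)$, and its Fourier coefficient of order $k\ge1$ is $a^{k-1}(1+a)/(1-a)$. For $a=1$ it is not integrable.

Under Hypothesis~\ref{h1}, the integral in \eqref{F} therefore belongs to $\mathcal F$, is integrable in $\lambda$, and has Fourier coefficients $R(k)$ for $k\neq0$. The symbol exists and differs from this integral by a constant. The constant is $F(4)$, which is nonnegative by continuity.

Conversely, let the symbol be in $\mathcal F$. Substituting $s=x_a$ in Theorem~\ref{Nev} gives $F-F(4)=\int_{[0,1]}k_a\,\tilde m(\dif a)$ for a nonnegative measure $\tilde m$ with $\tilde m(\{0\})=b_1$. By Tonelli's theorem, $\tilde m(\{1\})=0$ and $\int(1-a)^{-1}\tilde m(\dif a)<\infty$. Take $m(\dif a)=\frac{1+a}{1-a}\tilde m(\dif a)$.
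\end{proof}

Assume for a moment Hypothesis~\ref{h2}. Near any negative point, $F$ is a Cauchy integral of a positive H\"older density plus a function that is analytic and real on the axis. By the Plemelj formulas, $F$ extends continuously from $\CC_+$ to $(-\infty,0)$, with $\im F<0$ there. We define $\varphi\in(0,1)$ by
\begin{equation}\label{phi}
\arg F(x_\theta+i0)=-\pi\varphi .
\end{equation}

For $\vt\in(0,1)$, the noise $Y_t-\vt Y_{t-1}$ has symbol
\begin{equation}\label{Fv}
F^\vt(x)=\frac\vt\theta\,\frac{x-x_\vt}{x-x_\theta}\,F(x).
\end{equation}
The next lemma controls the information carried by the initial value $X_0=0$.

\begin{lem}\label{initial}
Assume Hypothesis~\ref{h1}. Let $P_n$ be the law of $(X_1,\dots,X_n)$, and let $P_n^\vt$ be the corresponding law for the coefficient $\vt$, the intercept $\mu(1-\vt)$ and the symbol $F^\vt$. Then $\TV(P_n,P_n^\vt)\le C|\vt-\theta|$ for all $n$ and all $\vt$ in a neighborhood of $\theta$.
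\end{lem}
\begin{proof}
The process $X_t'=\mu+Y_t+\vt^t\zeta$ has law $P_n^\vt$, and
$$X_t'-\theta X_{t-1}'-\alpha=\xi_t+(\vt-\theta)\vt^{t-1}\zeta,\qquad 1\le t\le n .$$
Let $\Gamma$ be the covariance matrix of $(\xi_1,\dots,\xi_n)$. After an affine bijection, we must compare a standard Gaussian vector $Z$ with $Z+\zeta v$, where $v=(\vt-\theta)\Gamma^{-1/2}(\vt^{t-1})_{t\le n}$.

By \eqref{F}, $F(x)\ge c(4-x)=c|1+e^{i\lambda}|^2$ on $(0,4]$. For a real polynomial $q$ of degree less than $n$, identified with its coefficient vector, the Cauchy--Schwarz inequality gives
$$q^{\top}\Gamma q\ge c\|(1+z)q(z)\|^2\ge c(1-\vt^2)(1+\vt)^2q(\vt)^2 .$$
Hence $|v|\le C|\vt-\theta|$. The Gaussian vector $Z+\zeta v$ has mean $-\mu v$ and covariance $I+vu^\top+uv^\top+\operatorname{Var}(\zeta)vv^\top$, where $u=\operatorname{Cov}(Z,\zeta)$ satisfies $|u|^2\le\operatorname{Var}(\zeta)$. Now apply \eqref{gauss}.
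\end{proof}

Let $\gamma_\vt$ be the covariance function of $\Delta Y_t-\vt\Delta Y_{t-1}$. For a polynomial $G(a)=\sum_jg_ja^j$, put
$$\Lambda_\vt(G)=-\sum_jg_j\gamma_\vt(j+2),\qquad\text{and let}\qquad w(a)=\frac{a(1-a)^2}{1-\theta a}.$$

\begin{lem}
Under Hypothesis~\ref{h1},
\begin{align}
\Lambda_\theta(G)&=\int G(a)(1-a)^2\,m(\dif a),\label{L1}\\
\Lambda_0(G)&=-\gamma_0(2)G(\theta)+\int\frac{G(a)-G(\theta)}{a-\theta}\,w(a)\,m(\dif a),\label{L2}\\
\theta\Lambda_\vt&=\vt\Lambda_\theta-(\vt-\theta)(1-\theta\vt)\Lambda_0 .\label{L3}
\end{align}
\end{lem}
\begin{proof}
Since $\gamma_\theta$ is the covariance of $\Delta\xi$, for $k\ge2$ we have
$$\gamma_\theta(k)=2R(k)-R(k-1)-R(k+1)=-\int a^{k-2}(1-a)^2m(\dif a),$$
which is \eqref{L1}. Next,
$$\gamma_0(k)-\theta\gamma_0(k-1)=\operatorname{Cov}(\Delta\xi_k,\Delta Y_0)=\sum_{j\ge0}\theta^j\gamma_\theta(k+j).$$
Hence $\Lambda_0((a-\theta)a^j)=\int a^jw\,\dif m$ for $j\geq0$, and \eqref{L2} follows by linearity. Finally, \eqref{L3} comes from the identity $\theta|1-\vt z|^2=\vt|1-\theta z|^2-(\vt-\theta)(1-\theta\vt)$ on $|z|=1$.
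\end{proof}

\section{Proofs of The Coverage and The Strong Consistency}
\begin{lem}\label{accept}
Assume Hypothesis~\ref{h1}. Almost surely,
\begin{equation}\label{conc}
\sup_{0\le\vt\le1}\ \max_{0\le k\le2N}|\hat\gamma_\vt(k)-\gamma_\vt(k)|=O(n^{-1/2}\log n).
\end{equation}
Consequently, there is an almost surely finite random variable $C_*$ such that
\begin{equation}\label{acc}
\Lambda_\vt(q^2)\ge-C_*\varepsilon_n\|q\|^2
\end{equation}
for all large $n$, all $\vt\in S_n$ and all real polynomials $q$ of degree less than $N$.
\end{lem}
\begin{proof}
By \eqref{L1},
$$\sum_{k\ge2}|\gamma_\theta(k)|=R(1)-R(2)=\tfrac12\gamma_\theta(0)+\gamma_\theta(1),$$
and therefore
\begin{equation}\label{six}
\sum_{k\in\mathbb Z}|\gamma_\theta(k)|\le6\gamma_\theta(0).
\end{equation}
Thus $\Delta Y_t=\sum_j\theta^j\Delta\xi_{t-j}$ also has summable covariances.

Each $\hat\gamma_\vt(k)$ is a combination, with bounded coefficients, of four sums $n^{-1}\sum_t\Delta X_t\Delta X_{t+j}$ with $|j|\le2N+1$. Each sum has $n-O(N)$ terms. We have $\Delta X_t=\Delta Y_t-(1-\theta)\theta^{t-1}\zeta$, and $\max_{1\le t\le n}|\Delta Y_t|=O(\sqrt{\log n})$ almost surely. Replacing $\Delta X$ by $\Delta Y$ therefore costs $O(\sqrt{\log n}/n)$. Theorem~\ref{HW} with $u=n^{-1/2}\log n$ and the Borel--Cantelli lemma give \eqref{conc}.

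For $q=\sum_{i=1}^Nq_ia^{i-1}$ we have $-\Lambda_\vt(q^2)=\sum_{i,j}q_iq_j\gamma_\vt(i+j)$. The norm of an $N\times N$ matrix is at most $N$ times its largest entry in absolute value. So \eqref{acc} follows from \eqref{Sn} and \eqref{conc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(1) For $t\ge2$, $D_t(\theta)=\Delta\xi_t$ exactly. Apply Theorem~\ref{HW} with \eqref{six} and $u=\log n/(24\sqrt n)$. The bias of $\hat\gamma_\theta(k)$ is at most $(2N+1)\gamma_\theta(0)/n$ for $k\le 2N$. For $n$ above an absolute constant, it follows that
$$\max_{0\le k\le2N}|\hat\gamma_\theta(k)-\gamma_\theta(k)|\le\frac{\log n}{2\sqrt n}\,\gamma_\theta(0)$$
outside an event of probability at most $2(2N+1)e^{-c\log^2n}$. The matrix $(\gamma_\theta(i+j))$ is negative semidefinite by \eqref{L1}. So, outside that event, the eigenvalue in \eqref{Sn} at $\vt=\theta$ is at most $\varepsilon_n\gamma_\theta(0)/2\le\varepsilon_n\hat\gamma_\theta(0)$.

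(2) Fix $\vt_1\in(0,1)$ different from $\theta$. For $q=(a-\theta)u(a)$, with $u$ a real polynomial, \eqref{L1}--\eqref{L3} give
$$\Lambda_{\vt_1}(q^2)=\int u(a)^2(a-\theta)(a-\vt_1)(1-a)^2\,\frac{1-\vt_1a}{1-\theta a}\,m(\dif a).$$
The weight multiplying $u^2$ is negative on the open interval between $\theta$ and $\vt_1$, and $m$ charges this interval. By the Weierstrass theorem we can choose $u$ so that $\Lambda_{\vt_1}(q^2)<0$. By \eqref{L3}, for $\vt>0$,
$$\frac\theta\vt\Lambda_\vt(q^2)=\Lambda_\theta(q^2)-\big(1+\theta^2-\theta(\vt+\vt^{-1})\big)\Lambda_0(q^2).$$
The factor in parentheses increases on $(0,1]$ and vanishes at $\theta$. Since $\Lambda_\theta(q^2)\ge0$, the number $\Lambda_0(q^2)$ is nonzero and has the sign of $\vt_1-\theta$. Hence $\Lambda_\vt(q^2)<0$ on all of $[\vt_1,1]$ if $\vt_1>\theta$, and on all of $[0,\vt_1]$ if $\vt_1<\theta$.

By compactness and \eqref{acc}, $S_n$ eventually misses that interval. By (1) and the Borel--Cantelli lemma, it eventually contains $\theta$. Thus $\theta_n^\pm\to\theta$ almost surely. The Gaussian sequence $Y$ has a spectral density, so it is ergodic. By \eqref{XY}, $\bar X\to\mu$ and hence $\hat\alpha_n\to\alpha$ almost surely.

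(3) By \eqref{F}, $F$ is now analytic near $x_\theta$ and real on the axis there. With $\delta=x_\theta-x_\vt$,
$$\frac\theta\vt F^\vt(x)=\Big[F(x)+\delta\,\frac{F(x)-F(x_\theta)}{x-x_\theta}\Big]+\frac{\delta F(x_\theta)}{x-x_\theta}.$$
The imaginary part of $(k_a(x)-k_a(x_\theta))/(x-x_\theta)$ is $\im k_a(x)/(x_a-x_\theta)$ for $a>0$, and zero for $a=0$. Also $|x_a-x_\theta|$ is bounded below on $\supp m$. So the bracket belongs to $\mathcal F$ for small $|\delta|$. Choose a small $\delta\ne0$ with $\delta F(x_\theta)\ge0$. Then $F^\vt\in\mathcal F$, and the corresponding noise satisfies Hypothesis~\ref{h1} by Lemma~\ref{symbol}. By Lemma~\ref{initial} we can also arrange that $\TV(P_n,P_n^\vt)\le\frac12$ for all $n$. This excludes consistency under both models.
\end{proof}

\section{The Asymptotic Length}
We test \eqref{acc} on polynomials concentrated near $\theta$. The coordinate $2\artanh\sqrt z$ sends the unit disc into a strip of half-width $\pi/2$. An accuracy of $n^{-1/2}$ will therefore let us use frequencies up to $(\log n)/\pi$ in this coordinate. One wavelength at that frequency, measured in $\theta$, is $\ell/\log n$.

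\begin{prop}\label{upper}
Assume Hypothesis~\ref{h1}, and suppose that $m$ has a positive H\"older continuous density $p$ near $\theta$. There is $\psi\in(0,1)$ such that, almost surely,
$$\limsup_{n\to\infty}\,(\log n)(\theta_n^+-\theta)\le\ell\psi,\qquad\limsup_{n\to\infty}\,(\log n)(\theta-\theta_n^-)\le\ell(1-\psi).$$
\end{prop}
\begin{proof}
By \eqref{L2}, there is a real number $b$, independent of $G$, such that
\begin{equation}\label{Lpv}
\Lambda_0(G)=bG(\theta)+\pv\int\frac{G(a)w(a)}{a-\theta}\,m(\dif a).
\end{equation}
Define $\psi\in(0,1)$ by $b=\pi w(\theta)p(\theta)\cot\pi\psi$. Let $\kappa$ be either $2\pi\psi$ or $2\pi(\psi-1)$, and set
$$K(s)=\frac{\sin((s-\kappa)/2)}{s-\kappa}.$$
Then $|K(s)|\le\frac12e^{|\im s|/2}$ on $\CC$, and $\int_\R K^2=\pi/2$. On the real line, $K^2$ is the real part of the entire function
$$Z(s)=\frac{1+i(s-\kappa)-e^{i(s-\kappa)}}{2(s-\kappa)^2},$$
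which is $O(1/|s|)$ in $\CC_+$. Thus $\pv\int Z(s)s^{-1}\dif s=i\pi Z(0)$. Since $\cot\pi\psi=\cot(\kappa/2)$, we obtain
\begin{equation}\label{Kid}
\pv\int\frac{K(s)^2}{s}\,\dif s+\pi\cot(\pi\psi)K(0)^2=\frac{\pi(\kappa-\sin\kappa)}{2\kappa^2}+\frac{\pi\sin\kappa}{2\kappa^2}=\frac\pi{2\kappa}.
\end{equation}

\emph{Step 1: the test polynomial.} Fix $r\in(0,1)$. Let $W=r(\log n)/\pi$, $\tau(z)=2\artanh\sqrt{rz}$ and
$$u_n(z)=K\big(W(\tau(z)-\tau(\theta))\big)+K\big(W(-\tau(z)-\tau(\theta))\big),$$
where $\tau\ge0$ on $[0,1]$. This expression is even in $\sqrt{rz}$, so $u_n$ is analytic in $|z|<1/r$. In that disc $|\im\tau|<\pi/2$, and hence $|u_n|\le e^{\pi W/4}=n^{r/4}$.

Let $q_n$ be the Taylor polynomial of $u_n$ at $0$ of degree $N-1$. It is real, and Parseval's identity gives $\|q_n\|^2\le n^{r/2}$. By Cauchy's estimates, $q_n-u_n$ and its derivative are $O(Nr^Nn^{r/4})=o(1/n)$ on $[0,1]$.

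Put $V=W\tau'(\theta)$, and $K_n(s)=q_n(\theta+s/V)$ whenever $\theta+s/V\in[0,1]$. On $[0,1]$ we have $|\tau(a)-\tau(\theta)|\ge c|a-\theta|$, and the second term of $u_n$ is $O(1/W)$. Therefore
\begin{equation}\label{Kn}
K_n\to K\text{ pointwise},\qquad|K_n(s)|\le\frac C{1+|s|},\qquad\sup_{|s|\le1}|K_n'(s)|\le C .
\end{equation}

\emph{Step 2: two limits.} Let $J=[\theta-\eta,\theta+\eta]\subset(0,1)$ be an interval on which $p$ is H\"older continuous, and put $A=(1-\theta)^2p(\theta)$. Outside $J$ we have $q_n^2=O(V^{-2})$. So \eqref{L1}, \eqref{Kn} and dominated convergence give
\begin{equation}\label{lim1}
V\Lambda_\theta(q_n^2)\longrightarrow\pi A/2 .
\end{equation}
In \eqref{Lpv} with $G=q_n^2$, the part outside $J$ tends to zero. On $J$ we may replace $wp$ by $w(\theta)p(\theta)$ with an error $o(1)$. Indeed, $((wp)(a)-(wp)(\theta))/(a-\theta)$ is integrable, and $q_n(a)\to0$ boundedly for $a\ne\theta$. Moreover, by \eqref{Kn},
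$$\pv\int_J\frac{q_n(a)^2}{a-\theta}\,\dif a=\int_0^{\eta V}\frac{K_n(s)^2-K_n(-s)^2}{s}\,\dif s\longrightarrow\pv\int\frac{K(s)^2}s\,\dif s .$$
With \eqref{Kid} this yields
\begin{equation}\label{lim2}
\Lambda_0(q_n^2)\longrightarrow\frac{\pi w(\theta)p(\theta)}{2\kappa}=\frac{\theta}{1-\theta^2}\,\frac{\pi A}{2\kappa}.
\end{equation}

\emph{Step 3: conclusion.} By \eqref{L3} and \eqref{acc}, for large $n$ every $\vt\in S_n$ satisfies
$$V(\vt-\theta)(1-\theta\vt)\Lambda_0(q_n^2)\le\vt V\Lambda_\theta(q_n^2)+C_*V\varepsilon_nn^{r/2}.$$
The last term tends to zero because $r<1$. By Theorem~\ref{T1}(2), $S_n$ shrinks to $\theta$. Hence \eqref{lim1} and \eqref{lim2} give
$$\limsup_{n\to\infty}\ \sup_{\vt\in S_n}\frac{V(\vt-\theta)}\kappa\le1\qquad\text{a.s.}$$
Finally,
$$\frac V{\log n}=\frac{r^{3/2}}{\pi\sqrt\theta(1-r\theta)}\longrightarrow\frac{2\pi}\ell\qquad\text{as }r\uparrow1 .$$
The two choices of $\kappa$ give the two inequalities.
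\end{proof}

\section{The Optimality of The Length}
Under Hypothesis~\ref{h2}, the symbol $F^\vt$ in \eqref{Fv} is not in $\mathcal F$ when $\vt\ne\theta$, because its imaginary part has the wrong sign between $x_\theta$ and $x_\vt$. We restore the sign by a factor which is $1+o(n^{-1/2})$ on $[0,4]$. The following lemma solves the local form of this problem. Write $\overline{\CC}_+$ for the closed upper half-plane together with $\infty$.

\begin{lem}\label{local}
Let $\varphi\in(0,1)$, let $\kappa$ be $2\pi\varphi$ or $2\pi(\varphi-1)$, and let $\frac12<L/\kappa<1$. There is a function $U$, analytic on $\CC_+$ and continuous on $\overline\CC_+$, with the following properties.
\begin{enumerate}
\item The range of $U$ is a compact subset of $\{z\ne0:\ \pi\varphi-\pi<\arg z<\pi\varphi\}$.
\item The function $\chi(s)=sU(s)/(s-L)$ satisfies $|\chi(s)-1|\le Ce^{-\im s}/|s|$ when $\im s\ge0$ and $|s|$ is large.
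\end{enumerate}
\end{lem}
\begin{proof}
The number $\kappa-L$ has the sign of $L$, and $|\kappa-L|<\pi$. So there is $y>0$ such that $B=y+iL/2$ has argument $(\kappa-L)/2$. Define
$$J(s)=\int_0^1e^{isu}\dif u,\qquad U(s)=\frac{1+BJ(s)}{1+\bar BJ(s-L)},\qquad A(s)=\frac{Be^{is}}{B-is}.$$
Since $B-iL=\bar B$ and $e^{-i\kappa}B=e^{-iL}\bar B$, we have
\begin{equation}\label{fac}
\begin{split}
(B-is)(1-A(s))&=-is\,(1+BJ(s)),\\
(B-is)(1-e^{-i\kappa}A(s))&=-i(s-L)(1+\bar BJ(s-L)).
\end{split}
\end{equation}
Hence $\chi=(1-A)/(1-e^{-i\kappa}A)$, which proves (2).

For real $s$,
$$\im\big[e^{-i\kappa/2}(1-A)\overline{(1-e^{-i\kappa}A)}\big]=-(1-|A|^2)\sin\frac\kappa2,\qquad1-|A|^2=\frac{s(s-L)}{|B-is|^2}.$$
By \eqref{fac}, and by continuity at $0$ and $L$, it follows that
\begin{equation}\label{wr}
\im\Big[e^{-i\kappa/2}\big(1+BJ(s)\big)\overline{\big(1+\bar BJ(s-L)\big)}\Big]=-\sin\frac\kappa2,\qquad s\in\R .
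\end{equation}
In particular, the denominator of $U$ has no real zero.

Now replace $(L,B)$ by $(uL,uB)$, where $0<u\le1$. Then \eqref{wr} holds with $\kappa-(1-u)L$ in place of $\kappa$, and this number has modulus in $(0,2\pi)$. So $1+u\bar BJ(s-uL)$ never has a real zero. On $\CC_+$ we have $|J(s)|\le\min(1,2/|s|)$. Thus the zeros in $\CC_+$ stay in a bounded set, and there are none for small $u$. By the argument principle there are none for $u=1$.

Therefore $U$ is analytic on $\CC_+$ and continuous on $\overline\CC_+$, with $U(\infty)=1$. For either choice of $\kappa$, \eqref{wr} says that $\im(e^{-i\pi\varphi}U)<0$ on $\R$. This also holds at $\infty$, and the maximum principle gives (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Take $\varphi$ from \eqref{phi}, and take $\kappa,L,U,\chi$ from Lemma~\ref{local}. Let $W=(\log n)/\pi$. Steps 1--4 prove part (1).

\emph{Step 1: a change of variable.} Fix $\delta\in(0,1)$ so small that $x_\theta$ is interior to $T=[-1/\delta,-\delta]$. The map $M(x)=(x+\delta)/(1+\delta x)$ preserves $\CC_+$. It sends $T$ onto $[-\infty,0]$ and $[0,4]$ into $(0,4)$. Define $x(\omega)$ by
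$$M(x(\omega))=-\frac4{\sinh^2\omega}.$$
The mapping properties of $\sinh$ give the following facts.
\begin{itemize}
\item The strip $0<\im\omega<\pi$ is mapped onto the complement of $T$ in the Riemann sphere. Its fibres are the pairs $\{\omega,i\pi-\omega\}$, and $x(-\bar\omega)=\overline{x(\omega)}$.
\item The half-strip $\Pi=\{\re\omega>0,\ 0<\im\omega<\pi/2\}$ is mapped conformally onto $\CC_+$. This map extends to a homeomorphism of the closures in the sphere.
\item The half-line $\omega>0$ is mapped increasingly onto the interior of $T$.
\item Every point of $[0,4]$ has a preimage with $\im\omega=\pi/2$.
\end{itemize}
For $\vt$ near $\theta$, let $\omega_\delta(\vt)>0$ solve $x(\omega)=x_\vt$. This function is smooth in $(\delta,\vt)$, and at $\delta=0$ it equals $2\artanh\sqrt\vt$. Put $\omega_*=\omega_\delta(\theta)$. For large $n$, define $\vt_n$ by $\omega_\delta(\vt_n)=\omega_*+L/W$. Then
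\begin{equation}\label{shift}
(\log n)(\vt_n-\theta)\longrightarrow\frac{\pi L}{\omega_\delta'(\theta)},\qquad\text{and}\qquad\lim_{\delta\to0,\ L\to\kappa}\frac{\pi L}{\omega_\delta'(\theta)}=\frac{\ell\kappa}{2\pi}.
\end{equation}

\emph{Step 2: the correcting factor.} On the strip, set
$$\Phi_n(\omega)=\chi\big(W(\omega-\omega_*)\big)\,\overline{\chi\big(W(-\bar\omega-\omega_*)\big)},\qquad\Psi_n=\Phi_n(\omega)\Phi_n(i\pi-\omega).$$
The function $\Psi_n$ is analytic, is invariant under $\omega\mapsto i\pi-\omega$, and is conjugated by $\omega\mapsto-\bar\omega$. It is therefore an analytic function of $x\notin T$, real on $\R\setminus T$. When $\im\omega=\pi/2$, all four arguments of $\chi$ have imaginary part $\pi W/2$. Lemma~\ref{local}(2) gives
\begin{equation}\label{small}
\sup_{0\le x\le4}|\Psi_n(x)-1|\le\frac{C}{\sqrt n\log n}.
\end{equation}
Define
$$Q_n(x)=\frac{x-x_{\vt_n}}{x-x_\theta}\,\Psi_n(x),\qquad F_n=\frac{\vt_n}\theta\,FQ_n=F^{\vt_n}\Psi_n .$$
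We claim that $Q_n$ extends continuously to $\overline\CC_+$, and that
\begin{equation}\label{QU}
Q_n(x(\omega))=U\big(W(\omega-\omega_*)\big)(1+o(1))\qquad\text{uniformly on }\overline\Pi .
\end{equation}
On $\overline\Pi$, the three arguments of $\chi$ other than $W(\omega-\omega_*)$ lie in the closed upper half-plane and have modulus at least $W\min(\omega_*,\pi/2)$. These three factors are thus continuous and tend to $1$ uniformly. Since $U(s)=(s-L)\chi(s)/s$, it remains to consider
$$\frac{x(\omega)-x(\omega_*+L/W)}{x(\omega)-x(\omega_*)}\cdot\frac{\omega-\omega_*}{\omega-\omega_*-L/W}.$$
In a small fixed disc around $\omega_*$, this is a ratio of divided differences of a univalent function, so it is continuous and tends to $1$ uniformly. On the rest of $\overline\Pi$, $x(\omega)$ stays away from $x_\theta$, and both fractions are continuous and tend to $1$ uniformly. This proves the claim.

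\emph{Step 3: $F_n$ is an admissible symbol.} By \eqref{QU} and Lemma~\ref{local}(1), there is $\epsilon>0$ such that, for large $n$, $Q_n$ has no zero on $\overline\CC_+$ and
\begin{equation}\label{argQ}
\pi\varphi-\pi+\epsilon\le\arg Q_n\le\pi\varphi-\epsilon .
\end{equation}
In particular $Q_n>0$ on $\R\setminus T$. On $\CC_+$ we have $\arg F\in(-\pi,0)$, so $h=\arg F+\arg Q_n$ is a bounded harmonic function. We examine its boundary values.

At a point of $\R\setminus T$, $\arg Q_n$ tends to zero, so all limit values of $h$ lie in $[-\pi,0]$. On $T$, $\arg F$ is continuous and takes values in a compact subset of $(-\pi,0)$. Choose a fixed neighborhood of $x_\theta$ on which $|\arg F+\pi\varphi|<\epsilon$. There $h\in(-\pi,0)$ by \eqref{argQ}. On the rest of $T$, $Q_n\to1$ uniformly by \eqref{QU} and $U(\infty)=1$, so again $h\in(-\pi,0)$ for large $n$.

The maximum principle for bounded harmonic functions gives $-\pi\le h\le0$ on $\CC_+$. Hence $F_n\in\mathcal F$. Since $Q_n$ is positive and bounded on $[0,4]$, $F_n$ is the symbol of a noise. This noise satisfies Hypothesis~\ref{h1} by Lemma~\ref{symbol}.

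The boundary values of $F_n$ have strictly negative imaginary part on all of $(-\infty,0)$. By \eqref{F}, its mixing measure therefore has full support. The function $Q_n(2-2\cos\lambda)$ is real analytic, so its Fourier coefficients decay geometrically. Under \eqref{LM}, the new covariance is thus asymptotic to $(\vt_n/\theta)Q_n(0)R(k)$ as $k\to\infty$, and $H$ is unchanged.

\emph{Step 4: the total variation distance.} Let $P_n'$ be the law with coefficient $\vt_n$, intercept $\mu(1-\vt_n)$ and symbol $F_n$. Let $\Gamma$ and $\Gamma'$ be the $n\times n$ covariance matrices of the symbols $F^{\vt_n}$ and $F_n$. By \eqref{small}, the matrix $\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I$ has operator norm at most $C/(\sqrt n\log n)$. Its Hilbert--Schmidt norm is then at most $C/\log n$. By \eqref{gauss} and Lemma~\ref{initial},
$$\TV(P_n,P_n')\le\TV(P_n,P_n^{\vt_n})+\TV(P_n^{\vt_n},P_n')\le\frac C{\log n},$$
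where $C$ depends on $\delta$ and $L$. Now let $\delta\to0$ and $L\to\kappa$ slowly enough with $n$. By \eqref{shift}, the two choices of $\kappa$ give the two sequences in (1).

\emph{Step 5: parts (2) and (3).} By (1), $P_n(\vt_n^\pm\in I_n')\ge1-\eta-o(1)$ for each sign. So $I_n'$ contains both points with probability at least $1-2\eta-o(1)$. Since $\vt_n^+-\vt_n^-\sim\ell/\log n$, part (2) follows.

For large $n$, the two events $\{|T_n-\vt_n^\pm|<\ell'/(2\log n)\}$ are disjoint. Together with $\TV(P_n^+,P_n^-)\to0$, this gives the lower bound in (3). Along any sequence of models as in the converse, $I_n$ contains the coefficient with probability tending to one, by Theorem~\ref{T1}(1). Its length is at most $(\ell+o_P(1))/\log n$, by Proposition~\ref{upper} and the closeness in total variation. This bounds the error of its midpoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
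By Theorems~\ref{T1}(1) and~\ref{T3}(1), $I_n$ contains $[\vt_n^-,\vt_n^+]$ with $P_n$-probability tending to one. Comparison with Proposition~\ref{upper} gives $\varphi\le\psi$ and $1-\varphi\le1-\psi$. Hence $\psi=\varphi$, and both endpoints have the stated limits.

Under \eqref{LM}, the covariance of $Y$ is $O(k^{2H-2})$, so $\bar X-\mu=O_P(n^{H-1})$. The last assertion follows from $\hat\alpha_n-\alpha=(\theta-\hat\theta_n)\bar X+(1-\theta)(\bar X-\mu)$.
\end{proof}

\section{The Polynomial Rate}
\begin{proof}[Proof of Theorem~\ref{T4}]
Let $f(u)=1+iu-u^2$. For real $u$ with $0<|u|<1$, we have $|f(u)|^2=1-u^2+u^4<1$. For $u=\eta e^{is}$ with $0\le s\le\pi$ and small $\eta>0$,
$$\log|f(u)|=\re\big(iu-\tfrac12u^2\big)+O(\eta^3)=-\eta\sin s+\eta^2\sin^2s-\tfrac12\eta^2+O(\eta^3)<0 .$$
Fix such an $\eta<\min(\theta,1-\theta)$ for which $wp$ is analytic on a neighborhood of the disc $|a-\theta|\le\eta$.

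Let $\mathcal C$ be the path obtained from $[0,1]$ by replacing $[\theta-\eta,\theta+\eta]$ with the upper semicircle. Let $\nu$ be the finite complex measure on $\mathcal C$ that equals $w\,\dif m$ on the real part and $w(a)p(a)\,\dif a$ on the semicircle. By Cauchy's theorem, $\int Gw\,\dif m=\int_{\mathcal C}G\,\dif\nu$ for every polynomial $G$. Hence \eqref{L2} gives
\begin{equation}\label{contour}
\Lambda_0(G)=bG(\theta)+\int_{\mathcal C}\frac{G(a)}{a-\theta}\,\nu(\dif a),\qquad\Lambda_0(aG)-\theta\Lambda_0(G)=\int_{\mathcal C}G\,\dif\nu ,
\end{equation}
where $b=-\gamma_0(2)-\int_{\mathcal C}(a-\theta)^{-1}\nu(\dif a)$. This constant is nonzero, because $\im b=\pi w(\theta)p(\theta)$.

We have $\sup_{a\in\mathcal C}|f(a-\theta)|<1$. By Proposition~\ref{upper}, $\hat\theta_n-\theta=O(1/\log n)$ almost surely. Therefore, for a nonrandom $c>0$, the polynomial $G_n$ in \eqref{tilde} satisfies almost surely
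$$\sup_{\mathcal C}|G_n|=O(n^{-c}),\qquad|G_n(\theta)|^2=\big(1-O(\log^{-2}n)\big)^l\longrightarrow1 .$$
By \eqref{contour}, $|\Lambda_0(G_n)|\to|b|$ and $\Lambda_0(aG_n)-\theta\Lambda_0(G_n)=O(n^{-c})$.

Finally, $\sum_j|g_j|\le7^l\le n^{1/4}$, and $2l+3\le2N$ for large $n$. By \eqref{conc}, the numerator and denominator in \eqref{tilde} differ from $-\Lambda_0(aG_n)$ and $-\Lambda_0(G_n)$ by $O(n^{-1/4}\log n)$. The theorem follows for any $0<\beta<\min(c,\frac14)$.
\end{proof}

\end{document}
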